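\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Lower bounds for network construction problems with few leaves or few relevant pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of an $n$-vertex network are built one at a time, and the goal is to minimize the total weighted connection time of $r$ given vertex pairs. Averbakh solved this problem in $O(n^{l+2})$ time on trees with a fixed number $l$ of leaves. For fixed $r$ and any non-decreasing objective, he solved it in $O(n^{2r-2})$ time after pre-processing. We limit the room for improving both results. On trees, the problem is W[$t$]-hard in $l$ for every $t$, even with unit lengths and weights. For any $l\ge3$, an $O(n^{l-\varepsilon})$ algorithm would give an exponential speed-up for CNF satisfiability with unbounded clause length. Exact linear programs with weight-independent constraints need $\Omega(n^l)$ inequalities. On general networks, a non-decreasing objective given by an oracle must be evaluated $\Omega(n^{2r-2})$ times. For the weighted sum, $2^{O(r\log r)}n^{O(1)}$ time suffices, and $2^{o(r\log r)}n^{O(1)}$ time (with effective little-$o$) is impossible unless FPT $=$ W[1].

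\section{Introduction}

When a transportation or communication network is built or repaired with limited resources, its users become connected gradually, and the order of work decides who waits. Averbakh \cite{A} introduced the problem of choosing this order to minimize the weighted sum of the connection times of given (relevant) vertex pairs. He proved that it is strongly NP-hard on stars and gave two exact algorithms. The first takes $O(n^{l+2})$ time on a tree with $n$ vertices and a fixed number $l$ of leaves. The second handles a general network with a fixed number $r$ of relevant pairs. After an $O(n^3)$ pre-processing it takes $O(n^{2r-2})$ time, or $O(n^{r-1})$ time if the pairs have a common vertex, and it works for any non-decreasing function of the connection times.

In this paper, we ask how much of the dependence on $l$ and $r$ is necessary. The other hardness results that we know for this problem concern the common-vertex case, which is NP-hard on cactuses \cite{WA} and has no polynomial-time approximation scheme on general networks unless P $=$ NP \cite{GHKS}. That case is polynomially solvable on trees \cite{AP12}, so it says nothing about $l$. For $r$, the closest result concerns the Steiner tree problem with $r$ terminals. It is solvable in $3^rn^{O(1)}$ time \cite{DW}, and not in $2^{o(r)}n^{O(1)}$ time unless FPT $=$ W[1] (see \cite{KK}).

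First, we reduce a general optimization problem over $l$ lists to trees with exactly $l$ leaves. It follows that the problem is W[$t$]-hard in $l$ for every $t$, even with unit lengths and weights. It also follows that, for $l\ge3$, the exponent $l+2$ cannot be lowered by more than 2 without an exponential speed-up for CNF satisfiability. Second, we prove without any complexity assumption that exact linear programs with weight-independent constraints need $\Omega(n^l)$ inequalities on these trees. Third, we show that the exponents $2r-2$ and $r-1$ are exactly optimal when the non-decreasing objective is accessed by evaluating it, as it is in \cite{A}. The same example shows that minimizing the maximum lateness is W[1]-hard in $r$ when lengths are given in binary. Fourth, for the weighted sum we exclude $2^{o(r\log r)}n^{O(1)}$ time unless FPT $=$ W[1], even with a common vertex. A routine algorithm matches this bound.

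Refutations of the Exponential Time Hypothesis and of its strong form for bounded clause length were reported in 2026 (see \cite{Molter,KPSXZ}). We use neither hypothesis. The assumption that CNF satisfiability with \emph{unbounded} clause length has no exponential speed-up is listed in \cite{KPSXZ}, under the name Weak SETH, among those not known to be false.

\section{The problem}\label{problem}

We keep the terminology of \cite{A}. Let $G=(V,E)$ be a connected undirected network with $n$ vertices and edge lengths $c_e>0$. An \emph{s-sequence} $S$ is an ordering of the edges of a spanning tree. The edges are built in this order from time 0, and edge $e$ takes $c_e$ units of time. The \emph{connection time} $t_p$ of a vertex pair $p$ is the first instant when its vertices are joined by a path of completed edges. Each pair of distinct vertices has a weight $w_p\ge0$. Pairs of positive weight are \emph{r-pairs}, and $r$ is their number. \textbf{Problem A} is to minimize $Z_w(S)=\sum_pw_pt_p$, and $Z^*_w$ denotes the optimal value.

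If the r-pairs have a common vertex, Problem A is equivalent to the flowtime network construction problem \cite{AP12} and to the expanding search problem \cite{AL}; see \cite{A}. If each r-pair has a due date $d_p$ and the objective is $\max_p(t_p-d_p)$, we obtain the maximum lateness problem of \cite{AP18}.

Write $[a:b]=\{a,a+1,\dots,b\}$. A problem with parameter $k$ is in FPT if it is solvable in time $f(k)$ times a fixed polynomial in the input size, with $f$ computable. The following problem is W[1]-hard in $k$ \cite{FHRV}, so it is not in FPT unless FPT $=$ W[1].

\emph{MULTICOLORED CLIQUE}. Given a graph with $k$ vertex classes, each identified with $[1:N]$, is there a clique with one vertex in each class?

We may assume that $k\ge3$, $N\ge2$, and there is an edge between every two classes. As in \cite{Molter,KK}, little-$o$ in a running time is \emph{effective}: $\eta(r)=o(r\log r)$ means that from any integer $j\geq 1$ one can compute an $r_0$ such that $\eta(r)\le(r\log r)/j$ for $r\ge r_0$. Logarithms are to base 2.

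A function of $l\ge2$ variables is \emph{2-local} if it is given as $F(x)=\sum_{i<j}F_{ij}(x_i,x_j)$ with integer tables $F_{ij}$. Constants and terms in one variable can be absorbed into the tables. We put $\|F\|=\sum_{i<j}\max|F_{ij}|$.

\section{Problem A on trees}

In this section, the network is a \emph{spider}: $l\ge2$ paths (\emph{legs}), each of $h$ unit-length edges, with a common endpoint $o$. It has $l$ leaves and $m=lh=n-1$ edges. Let $v_{i,a}$ be the vertex of leg $i$ at distance $a$ from $o$, so that $v_{i,0}=o$.

\subsection{Lattice paths and chains}

An s-sequence is \emph{outward} if it builds the edges of each leg in the order of their distance from $o$. For such a sequence, let $x_i(q)$ be the number of edges of leg $i$ completed by time $q$. The points $x(0),\dots,x(m)$ form a lattice path from $(0,\dots,0)$ to $(h,\dots,h)$ in which each step raises one coordinate by 1. We identify outward s-sequences with such paths. For a function $F$ on $[0:h]^l$, put $F(S)=\sum_{q=0}^mF(x(q))$.

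The first lemma shows that the nonnegativity of the weights is no obstacle. The idea is related to a classical fact about linear arrangements: a complete graph has the same cost under all of them \cite{GJS}.

\begin{lem}\label{lemPath}
Given a 2-local function $F$ on $[0:h]^l$, one can compute in $O(n^2)$ arithmetic operations a number $Z_0$ and integer weights $0\le w_p\le n^{O(1)}(\|F\|+1)$ such that every optimal s-sequence is outward, and $Z_w(S)=Z_0+F(S)$ for every outward $S$.
\end{lem}

\textbf{Proof}. With each unordered pair of edges $e,e'$, where $e=e'$ is allowed, associate a vertex pair $p(e,e')$. If the edges lie on different legs, it consists of their outer endpoints. Otherwise, it consists of $o$ and the outer endpoint of the farther edge. Let $C_e\in[1:m]$ be the completion time of $e$. The path joining $p(e,e')$ contains both edges, so
\[
t_{p(e,e')}\ge\max\{C_e,C_{e'}\}.
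\]
If $S$ is outward, all these inequalities are equalities. If it is not, one of them with $e=e'$ is strict. For each $q\in[1:m]$, the right-hand side equals $q$ for exactly $q$ pairs of edges. Let $b_p$ be the number of pairs of edges associated with $p$. Summing gives
\begin{equation}\label{face}
\sum_pb_pt_p\ge\sum_{q=1}^mq^2,\qquad\mbox{with equality if and only if $S$ is outward.}
\end{equation}

Put $\Delta_{ij}(a,b)=F_{ij}(a,b)-F_{ij}(a-1,b)-F_{ij}(a,b-1)+F_{ij}(a-1,b-1)$, where entries with a negative argument are 0. Then $F_{ij}(x_i,x_j)=\sum_{a\le x_i,\,b\le x_j}\Delta_{ij}(a,b)$. If $S$ is outward, the inequalities $x_i(q)\ge a$ and $x_j(q)\ge b$ both hold exactly when $q\ge t_{\{v_{i,a},v_{j,b}\}}$, with $t_{\{o,o\}}=0$. Hence
\[
F(S)=\sum_{i<j}\ \sum_{a,b\in[0:h]}\Delta_{ij}(a,b)\bigl(m+1-t_{\{v_{i,a},v_{j,b}\}}\bigr)=\mbox{const}+\sum_p\lambda_pt_p .
\]
The $\lambda_p$ are integers with $\sum_p|\lambda_p|\le4(h+1)^2\|F\|$, and $\lambda_p\ne0$ only if $b_p\ge1$.

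Take $Q=m\sum_p|\lambda_p|+1$ and $w_p=Qb_p+\lambda_p\ge0$. By (\ref{face}), $Z_w(S)-F(S)$ has the same value $Z_0$ for all outward $S$. If $S$ is outward and $S'$ is not, then $Z_w(S')-Z_w(S)\ge Q-m\sum_p|\lambda_p|>0$. $\Box$

\medskip
A \emph{chain} is a possibly empty sequence $\Gamma$ of points of $[1:N]^l$ that increases strictly in every coordinate. For a function $\varphi$ on $[1:N]^l$, put $\varphi(\Gamma)=\sum_{z\in\Gamma}\varphi(z)$, and let $\varphi^*$ be the minimum of $\varphi(\Gamma)$ over all chains. All lower bounds of this section come from the next lemma. It uses one leg per coordinate and no auxiliary legs, which is what preserves the exponent $l$.

\begin{lem}\label{lemChain}
Let $N\ge1$ and $h=(l+5)(N+1)-2$, so that $n\le7l^2N$. Each chain $\Gamma$ can be assigned an s-sequence $S_\Gamma$ so that the following holds. Given any 2-local function $\varphi$ on $[1:N]^l$, one can compute in $O(n^2)$ arithmetic operations a number $Z_0$ and integer weights $0\le w_p\le n^{O(1)}(\|\varphi\|+1)$ with
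\[
Z_w(S_\Gamma)=Z_0+l\varphi(\Gamma)\ \mbox{ for all }\Gamma,\qquad Z^*_w=Z_0+l\varphi^*.
\]
\end{lem}

\textbf{Proof}. Put $s=l+5$. For $x\in[0:h]^l$, define integer vectors $\beta$ and $y$ by
\[
x_i+1=s\beta_i+y_i,\qquad y_i\in[-2:l+2].
\]
Let $\mathbf 1=(1,\dots,1)$. Every lattice path starts with $\beta=0$, $y=\mathbf 1$ and ends with $\beta=(N+1)\mathbf 1$, $y=-\mathbf 1$. At the point $x$, a pair of legs $i<j$ is called
\begin{itemize}
\item \emph{aligned} if $y_i-y_j$ is congruent to 0 or 1 modulo $s$;
\item \emph{legal} if it is aligned, or $y_j=i+2$, or $y_i=j+2$;
\item \emph{charged} if $y_j=0$, $y_i\in\{0,1\}$ and $\beta_i,\beta_j\in[1:N]$.
\end{itemize}
A charged pair is legal. Define $F_{ij}(x_i,x_j)$ as $(m+1)\|\varphi\|+1$ if the pair is not legal, as $\varphi_{ij}(\beta_i,\beta_j)$ if it is charged, and as 0 otherwise. By Lemma \ref{lemPath}, it suffices to give lattice paths $S_\Gamma$, independent of $\varphi$, with $F(S_\Gamma)=l\varphi(\Gamma)$, and to show that $F(S)\ge l\varphi^*$ for every lattice path $S$.

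\emph{The paths $S_\Gamma$.} A \emph{round} starts at a point where all $y_i$ are equal and raises the coordinates $1,\dots,l$ once each, in this order. All pairs are aligned throughout a round. For $z\in[1:N]^l$, the \emph{visit of $z$} consists of the two rounds leading from $\beta=z$, $y=-\mathbf 1$ to $\beta=z$, $y=\mathbf 1$. During this visit, a pair $i<j$ is charged at exactly the $l$ points with $y_j=0$. So the visit contributes $l\varphi(z)$.

Suppose that $z,z'\in[0:N+1]^l$ and $z_i<z'_i$ for all $i$. We move from $\beta=z$, $y=\mathbf 1$ to $\beta=z'$, $y=-\mathbf 1$ as follows. Perform $s-2$ rounds. For each $i$, when $y$ reaches $(i+2)\mathbf 1$, insert $s(z'_i-z_i-1)$ extra steps in coordinate $i$. During these steps, the pairs containing $i$ are legal because $y_j=i+2$ for $j\ne i$, and the other pairs are aligned. No pair is ever charged: no $y_j$ is 0 during the rounds, and at most one $y_j$ lies in $\{0,1\}$ during the extra steps. Use such moves to join the starting point, the visits of the points of $\Gamma$, and the final point. The resulting path $S_\Gamma$ has $F(S_\Gamma)=l\varphi(\Gamma)$.

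\emph{Arbitrary paths.} If some pair is not legal at some point of $S$, then $F(S)>0\ge l\varphi^*$. So assume that all pairs are legal along $S$. At a point with $y\in[-2:2]^l$, every pair must then be aligned. Since $s\ge7$, this means that
\begin{equation}\label{stair}
y_1\ge y_2\ge\dots\ge y_l\ge y_1-1 .
\end{equation}
An integer vector satisfying (\ref{stair}) is determined by its sum $\sigma$. The vectors with $\sigma=-l,\dots,l$ are the successive vectors $y$ of a visit.

Suppose that a pair $i<j$ is charged at a point $x$ of $S$, and let $k\notin\{i,j\}$. Neither $y_i$ nor $y_j$ equals $k+2$, and $y_k$ cannot equal both $i+2$ and $j+2$. So $k$ is aligned with $i$ or with $j$, which gives $y_k\in[-1:2]$. Thus (\ref{stair}) holds at $x$. As $y_j=0$, we have $y\in[-1:1]^l$ and $|\sigma|<l$.

A point satisfying (\ref{stair}) with $|\sigma|<l$ is not an endpoint of $S$. Its two neighbors on $S$ have the same $\beta$, have $y\in[-2:2]^l$, and have sums $\sigma-1$ and $\sigma+1$. Therefore they also satisfy (\ref{stair}). Repeating this in both directions until the sums reach $-l$ and $l$, we see that $S$ contains the whole visit of $\beta$. Here $\beta\in[1:N]^l$, because one of these points has $y=0$.

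Hence every point of $S$ with a charged pair lies in a visit contained in $S$. Distinct visits have no common point, since their vectors $\beta$ differ. If the visit of $z$ precedes that of $z'$, then $sz_i+1\le sz'_i-1$ for all $i$, so $z_i<z'_i$. The visited points thus form a chain $\Gamma$, and $F(S)=l\varphi(\Gamma)\ge l\varphi^*$. $\Box$

\subsection{Hardness with respect to the number of leaves}

We need one auxiliary observation.

\begin{obs}\label{obsUnit}
Computing $Z^*_w$ on a spider with integer weights of total $W$ reduces, in time polynomial in $n+W$, to the same task on a spider with the same number of legs and all weights in $\{0,1\}$.
\end{obs}

\textbf{Proof}. See Appendix. $\Box$

\begin{thm}\label{thmW}
Problem A on spiders is W[$t$]-hard in the number of leaves for every $t\geq1$, even if all edges have length 1 and all r-pairs have weight 1.
\end{thm}

\textbf{Proof}. Deciding whether $l$ strings have a common subsequence of a given length is W[$t$]-hard in $l$ for every $t$ \cite{BDFW}. Pad the strings $X_1,\dots,X_l$ to a common length $N$ with new, distinct letters. Define the 2-local function
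\[
\varphi(z)=-1+\bigl|\{(i,j):\ i<j,\ X_i[z_i]\ne X_j[z_j]\}\bigr| .
\]
It equals $-1$ if the $l$ indicated letters coincide and is nonnegative otherwise. Deleting a point from a chain leaves a chain, so $-\varphi^*$ is the length of a longest common subsequence. Now apply Lemma \ref{lemChain} and Observation \ref{obsUnit}. $\Box$

\begin{thm}\label{thmSAT}
Fix $l\ge3$ and $\varepsilon\in(0,1]$. Suppose that Problem A can be solved in $O(n^{l-\varepsilon})$ time on spiders with $l$ legs, unit lengths and polynomially bounded integer weights. Then the satisfiability of a CNF formula with $\nu$ variables and $M$ clauses of any length can be decided in $2^{(1-\varepsilon/l)\nu}(\nu+M)^{O(1)}$ time.
\end{thm}

\textbf{Proof}. Splitting the variables and padding with dummy blocks are ideas from the lower bound of Abboud, Backurs and Vassilevska Williams \cite{ABV} for common subsequences. Assume that $l$ divides $\nu$ and $M\ge2$. Split the variables into $l$ equal groups, and number the assignments to each group from 1 to $U=2^{\nu/l}$.

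Let $N=3lUM$. For $i\ge2$, identify the values of coordinate $i$, in lexicographic order, with the triples
\[
(a_i,c_i,j_i)\in[1-U:2U]\times[1:M]\times[1:l].
\]
A triple is \emph{real} if $a_i\in[1:U]$ and \emph{dummy} otherwise. Identify the first $UM$ values of coordinate 1, also in lexicographic order, with the pairs $(a_1,c_1)\in[1:U]\times[1:M]$. Call $z\in[1:N]^l$ \emph{consistent} if the following conditions hold:
\begin{itemize}
\item $z_1\le UM$, all $c_i$ are equal, and all $j_i$ are equal;
\item the triples are either all real or all dummy;
\item if triple $i$ is real and $j_i=i$, then assignment $a_i$ to group $i$ satisfies clause $c_i$;
\item if triple 2 is real and $j_2=1$, then assignment $a_1$ to group 1 satisfies clause $c_1$.
\end{itemize}
This is a conjunction of requirements on at most two coordinates each. So the number $\chi(z)$ of violated requirements is 2-local.

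Let $\psi(z)=2(a_2+\dots+a_l)$ if $c_1=M$. If $c_1=1$, let $\psi(z)=-2(a_2+\dots+a_l)$, decreased by 1 when triple 2 is real. In all other cases, let $\psi(z)=0$. The function $\psi$ is 2-local and $|\psi|\le4lU$. Put
\[
P=4lU^2M+1,\qquad\varphi=-P+\psi+2P\chi .
\]
We claim that the formula is satisfiable if and only if $\varphi^*<-PUM$.

Suppose that $\varphi^*<-PUM$, and take an optimal chain. All its points are consistent, since the other points have $\varphi>0$. A chain with fewer than $UM$ points has value at least $-P(UM-1)-4lU^2M>-PUM$. So our chain uses every pair $(a_1,c_1)$, and its sum of $\psi$ is negative. Split it into $U$ blocks according to $a_1$. The sum of $\psi$ over a block is twice the total increase of $a_2,\dots,a_l$ within the block, minus 1 if the block starts with real triples. No $a_i$ decreases along a chain. Hence, in a block with a negative sum, all $a_i$ are constant and all triples are real. This block runs through all clauses, so by consistency $(a_1,\dots,a_l)$ satisfies the formula.

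Conversely, let $(a^*_1,\dots,a^*_l)$ satisfy the formula. For each pair $(a_1,c_1)$, take a consistent point as follows. For $i\ge2$, use $a_i=a_1-U$ if $a_1<a^*_1$, use $a_i=a^*_i$ if $a_1=a^*_1$, and use $a_i=a_1+U$ if $a_1>a^*_1$. In the middle case, let all $j_i$ name one group that satisfies clause $c_1$. These points form a chain of value $-PUM-1$, which proves the claim.

By Lemma \ref{lemChain}, finding $\varphi^*$ reduces in $N^2(\nu+M)^{O(1)}$ time to Problem A with $n=O(N)$ and weights $n^{O(1)}$. Since $l-\varepsilon\ge2$, the total time is $U^{l-\varepsilon}(\nu+M)^{O(1)}$. $\Box$

\subsection{The size of linear programming formulations}

We use the general notion of a formulation from \cite{BPZ}. An \emph{exact linear formulation} of Problem A on a given network consists of a polyhedron $\mathcal P$, a point $\xi^S\in\mathcal P$ for each s-sequence $S$, and an affine function $f_w$ for each weight vector $w\ge0$, such that
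\[
f_w(\xi^S)=Z_w(S)\ \mbox{ for all }S,\qquad\min_{\xi\in\mathcal P}f_w(\xi)=Z^*_w .
\]
Its \emph{size} is the number of inequalities describing $\mathcal P$; variables and equations are not counted. The constraints may depend on the network but not on the weights. For example, every extended formulation of the convex hull of the vectors of connection times is of this kind.

Gajarsk\'y, Hlin\v en\'y and Tiwary \cite{GHT} excluded formulations of size $f(k)n^{O(1)}$ for independent sets of size $k$ by embedding a cut polytope. To reach the exponent $l$ itself, we argue directly. We combine Yannakakis' factorization argument \cite{Y}, a matrix of the type used in \cite{FMPTW}, and sunflowers, as in Razborov's bound for monotone circuits \cite{R}.

\begin{thm}\label{thmLP}
For all $l\ge2$ and $N\ge1$, every exact linear formulation of Problem A on the spider of Lemma \ref{lemChain} has size at least $\bigl(N/(3l^3)\bigr)^l\ge\bigl(n/(21l^5)\bigr)^l$. For fixed $l$, this is $\Omega(n^l)$.
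\end{thm}

\textbf{Proof}. Let $R$ be the size. Identify $z\in[1:N]^l$ with the set $\{(i,z_i):i\in[1:l]\}$. For $H\subseteq[1:l]\times[1:N]$, put $\varphi_H(z)=(|H\cap z|-1)^2$. This function is 2-local and nonnegative, so $\varphi_H^*=0$. For the weights $w$ that Lemma \ref{lemChain} assigns to $\varphi_H$, and for the one-point chain $(z)$, we have $Z_w(S_{(z)})-Z^*_w=l\varphi_H(z)$.

By linear programming duality, $f_w-Z^*_w$ coincides on $\mathcal P$ with a nonnegative combination of the slacks of the $R$ inequalities. Since $S_{(z)}$ does not depend on $H$, we get
\[
l\varphi_H(z)=\sum_{\rho=1}^R\mu_\rho(H)\,\sigma_\rho(z),\qquad\mu_\rho,\sigma_\rho\ge0 .
\]
Let $A_\rho=\{H:\mu_\rho(H)>0\}$ and $B_\rho=\{z:\sigma_\rho(z)>0\}$. No pair $(H,z)\in A_\rho\times B_\rho$ has $|H\cap z|=1$, and every pair with $H\cap z=\emptyset$ lies in some $A_\rho\times B_\rho$.

Choose $H$ at random, taking each element independently with probability $1/l$. Put $\alpha_\rho(z)=\Pr[H\in A_\rho\mid H\cap z=\emptyset]$. For each $z$ we have $\sum_{\rho:\,z\in B_\rho}\alpha_\rho(z)\ge1$, and so
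\begin{equation}\label{cover}
N^l\le\sum_{\rho=1}^R\ \sum_{z\in B_\rho}\alpha_\rho(z).
\end{equation}

The sunflower lemma \cite{ER} states that any family of more than $l!(k-1)^l$ distinct $l$-element sets contains $k$ sets whose pairwise intersections all coincide. Hence any subfamily of $B_\rho$ with $q\ge1$ members contains such a sunflower with $k=\lceil(q/l!)^{1/l}\rceil$ members. Let $z$ be one of them, and condition on $H\cap z=\emptyset$. For the other $k-1$ members $z'$, the sets $z'\setminus z$ are nonempty and pairwise disjoint. So the events $|H\cap z'|=1$ are independent, and each has probability at least $\frac1l(1-\frac1l)^{l-1}\ge\theta$, where $\theta=1/(3l)$. None of them occurs when $H\in A_\rho$. Thus $\alpha_\rho(z)\le(1-\theta)^{k-1}$.

Starting with $B_\rho$, remove such members $z$ one at a time. This gives
\[
\sum_{z\in B_\rho}\alpha_\rho(z)\le\sum_{q\ge1}(1-\theta)^{(q/l!)^{1/l}-1}\le2\int_0^\infty\exp\bigl(-\theta(q/l!)^{1/l}\bigr)\,dq=\frac{2(l!)^2}{\theta^l}\le(3l^3)^l .
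\]
Together with (\ref{cover}) and $n\le7l^2N$, this proves the theorem. $\Box$

\begin{rem}\label{remOut}
For fixed $l$, a best outward s-sequence is a shortest path in an acyclic grid with $O(n^l)$ arcs. It can be found in $O(n^l)$ time, or by a flow formulation of size $O(n^l)$. So outward sequences cannot yield an exponent larger than $l$.
\end{rem}

\section{The case of a general network with few relevant pairs}

\subsection{Arbitrary non-decreasing objectives}

The algorithm of \cite[Section 4]{A} tries all positions for at most $2r-2$ branching vertices, or at most $r-1$ if the r-pairs have a common vertex. We construct a network in which every combination of positions matters.

Let $A_1,\dots,A_\kappa$ be disjoint nonempty sets of vertices (\emph{layers}). Each of their vertices $a$ has an integer \emph{value} $\lambda(a)\in[0:\Lambda]$, where $\Lambda\ge1$. Add layers $A_0=\{u\}$ and $A_{\kappa+1}=\{v\}$, with $\lambda(v)=0$, and further vertices $x_1,\dots,x_\kappa$. Put $L=(6\kappa+7)\Lambda$. The edges are as follows:
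\begin{itemize}
\item for $j\in[1:\kappa+1]$, each vertex of $A_{j-1}$ is joined to each $a\in A_j$ by an edge of length $L+\lambda(a)$;
\item for $j\in[1:\kappa]$, the vertex $x_j$ is joined to each $a\in A_j$ by an edge of length $L-2\lambda(a)$.
\end{itemize}
One r-pair is $\{u,v\}$. In the \emph{general version}, $\kappa=2r-2$ and the other r-pairs are $\{x_1,x_2\},\dots,\{x_{\kappa-1},x_\kappa\}$. In the \emph{common-vertex version}, $\kappa=r-1$ and they are $\{u,x_1\},\dots,\{u,x_\kappa\}$.

Let $t'=t_{\{u,v\}}$, and let $t''$ be the largest connection time of an r-pair. Put $D'_X=(\kappa+1)L+X$ and $D''_X=(2\kappa+1)L-X$.

\begin{lem}\label{lemLayers}
In both versions, every s-sequence has $t'+t''\ge(3\kappa+2)L$. The pairs $(t',t'')$ that occur with equality are exactly the pairs $(D'_X,D''_X)$ with $X=\sum_{j=1}^\kappa\lambda(a_j)$ for some $a_j\in A_j$.
\end{lem}

\textbf{Proof}. By time $t'$, an edge between each two consecutive layers has been built, which makes at least $\kappa+1$ edges. By time $t''$, an edge at each $x_j$ has also been built, which makes at least $2\kappa+1$ edges. If either count is exceeded, then $t'+t''\ge(3\kappa+3)(L-2\Lambda)>(3\kappa+2)L$.

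Otherwise, the first $\kappa+1$ edges form a path $u,a_1,\dots,a_\kappa,v$, and the next $\kappa$ edges include exactly one at each $x_j$. That edge must end at $a_j$, or else $x_j$ is not connected to its partner. So $(t',t'')=(D'_X,D''_X)$ with $X=\sum_j\lambda(a_j)$. Conversely, for any choice of the $a_j$, these $2\kappa+1$ edges extend to an s-sequence. $\Box$

\begin{thm}\label{thmOracle}
Fix $r\ge2$. Consider an algorithm that accesses the objective only by evaluating it at vectors of its choice, and that finds an optimal s-sequence for every non-decreasing objective with probability at least $2/3$. In the worst case it makes $\Omega(n^{2r-2})$ evaluations, and $\Omega(n^{r-1})$ evaluations if the r-pairs have a common vertex. This holds even for objectives computable in $O(r)$ arithmetic operations.
\end{thm}

\textbf{Proof}. Let layer $A_j$ have $N$ vertices, with values $aN^{j-1}$ for $a\in[0:N-1]$. Then $n=\kappa(N+1)+2$, and the sums in Lemma \ref{lemLayers} are all the integers $X\in[0:N^\kappa-1]$. For each such $X$, define the objective
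\[
f_X=t'+t''-\max\bigl\{0,\ 1-|t'-D'_X|-|t''-D''_X|\bigr\}.
\]
The subtracted term is 1-Lipschitz in each of $t'$ and $t''$, so $f_X$ is non-decreasing in the connection times. Connection times are integers. By Lemma \ref{lemLayers}, an s-sequence is therefore optimal for $f_X$ if and only if $(t',t'')=(D'_X,D''_X)$. In particular, it is optimal for at most one $X$. Also, at any real vector, $f_X$ differs from $t'+t''$ for at most one $X$.

Suppose that the algorithm always makes at most $q$ evaluations. Fix its random choices and run it on the objective $t'+t''$. For all but at most $q$ values of $X$, it would receive the same answers from $f_X$ and return the same s-sequence. So it succeeds for at most $q+1$ values of $X$. Averaging over the random choices gives $q+1\ge\frac23N^\kappa$. $\Box$

\medskip
The same network gives hardness for an explicit objective.

\begin{cor}\label{corLate}
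With lengths and due dates given in binary, minimizing the maximum lateness is W[1]-hard in $r$, even if the r-pairs have a common vertex and there are only two distinct due dates.
\end{cor}

\textbf{Proof}. We use a standard encoding of cliques by sums (cf.\ \cite{ALW}). Given an instance of MULTICOLORED CLIQUE, assign distinct powers $B_{ij}$ of $2N$ to the ordered pairs of distinct classes. For each class $i$, take a layer with values $a\sum_{j\ne i}B_{ij}$, $a\in[1:N]$. For each $i<j$, take a layer with the value $(N-a)B_{ij}+(N-b)B_{ji}$ for every edge between vertex $a$ of class $i$ and vertex $b$ of class $j$. No carries occur when one value from each layer is added in base $2N$. So the sum $X=N\sum_{i\ne j}B_{ij}$ is attainable if and only if the clique exists. We may assume $X\le\kappa\Lambda$, and then $D'_X<D''_X$.

Use the common-vertex version, in which $r=k+\binom k2+1$. Give $\{u,v\}$ the due date $D'_X$ and the other r-pairs the due date $D''_X$. All due dates are met exactly when $t'\le D'_X$ and $t''\le D''_X$. By Lemma \ref{lemLayers}, this is possible if and only if $X$ is attainable. $\Box$

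\subsection{The total weighted connection time}

For the weighted sum, the branching vertices can be placed by dynamic programming, as for Steiner trees. We record this routine fact only as a benchmark for the lower bound.

\begin{obs}\label{obsUpper}
Problem A can be solved in $2^{O(r\log r)}n^2+O(n^3)$ time.
\end{obs}

\textbf{Proof}. See Appendix. $\Box$

\medskip
The rest of this section shows that, in contrast with Steiner trees, the factor $\log r$ is needed.

\begin{thm}\label{thmR}
Unless FPT $=$ W[1], Problem A cannot be solved in $2^{o(r\log r)}n^{O(1)}$ time (with effective little-$o$). This holds even if the r-pairs have a common vertex, as in expanding search, and all lengths and weights are integers bounded by a fixed polynomial in $r$.
\end{thm}

Bounds of this form were obtained for other problems in \cite{LMS}. The way to derive them from FPT $\ne$ W[1], by letting the parameter grow slowly with the size of a clique instance, is described in \cite{Molter}. The point specific to Problem A is that the order of construction can test two permutations of $[1:s]$ for equality with only $2s$ r-pairs.

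Consider an instance of MULTICOLORED CLIQUE. Number the $K=\binom k2$ pairs of classes from 1 to $K$ and call them \emph{groups}. An \emph{option} of a group is an edge between its two classes. A \emph{selection} consists of one option $\omega_g$ for each group $g$. A \emph{test} is a pair of groups with a common class; the tests are numbered from 1 to $D=K(k-2)$. A selection \emph{passes} a test if its two options have the same endpoint in the common class. The clique exists if and only if some selection passes all tests.

Let $s$ be the least integer with $s!\ge N$, and fix distinct permutations $\pi_1,\dots,\pi_N$ of $[1:s]$. For each test $\tau$, with groups $g<g'$, and each $a\in[1:s]$, create two \emph{targets}. Target $(\tau,g,a)$ belongs to $g$ and has weight $a$. Target $(\tau,g',a)$ belongs to $g'$ and has weight $s+1-a$. Write $w_u$ for the weight of target $u$.

An option $\omega$ gives each target $u=(\tau,\cdot,a)$ of its group the \emph{rank}
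\[
q_\omega(u)=(\tau-1)s+\pi_z(a),
\]
where $z$ is the endpoint of $\omega$ in the common class of $\tau$. A selection thus gives every target a rank $q_u\in[1:Ds]$. For $\theta\in[1:Ds]$, let $\Phi(\theta)$ be the total weight of the targets of rank at least $\theta$, and put $\Phi_0(\theta)=(s+1)(Ds+1-\theta)$.

\begin{obs}\label{obsTest}
A selection passes all tests if and only if $\Phi=\Phi_0$.
\end{obs}

\textbf{Proof}. We have $\Phi=\Phi_0$ exactly when each rank carries total weight $s+1$. Let $z,z'$ be the endpoints that $\omega_g,\omega_{g'}$ have in the common class of test $\tau$. For $b\in[1:s]$, rank $(\tau-1)s+b$ carries weight $s+1+\pi_z^{-1}(b)-\pi_{z'}^{-1}(b)$. This equals $s+1$ for all $b$ if and only if $z=z'$. $\Box$

\medskip
The network has vertices $o_0,\dots,o_K$, a vertex for each option, and a vertex for each target. Each option of group $g$ is adjacent to $o_{g-1}$, to $o_g$, and to all targets of $g$. Put $W_0=\sum_uw_u$, $W_1=2KW_0+1$ and $W=W_0+W_1$. The r-pairs are $\{o_0,o_K\}$, of weight $W_1$, and $\{o_0,u\}$, of weight $w_u$, for each target $u$. Hence $r=2Ds+1$.

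For an option $\omega$, define
\[
\psi(\omega)=\sum_u\Bigl(w_u^2\,q_\omega(u)+2w_u\sum_{\theta=1}^{q_\omega(u)}\Phi_0(\theta)\Bigr),
\]
where $u$ runs over the targets of its group. Put $\Psi=\max_\omega\psi(\omega)$ and $L=WK\Psi+1$. Edge $e$ has length $Lc'_e+c''_e$, where, for an option $\omega$ and a target $u$ of group $g$,
\[
\begin{array}{c|ccc}
e&(o_{g-1},\omega)&(\omega,o_g)&(\omega,u)\\ \hline
c'_e&1&1&w_u\\
c''_e&\Psi-\psi(\omega)&0&2Ww_uq_\omega(u)
\end{array}
\]
The objective value of an s-sequence $S$ is $LZ'(S)+Z''(S)$, where $Z'$ and $Z''$ are computed with the lengths $c'$ and $c''$. Both are nonnegative integers.

Call $S$ \emph{regular} if it has the following form. It starts with the $2K$ edges of a path $o_0,\omega_1,o_1,\dots,\omega_K,o_K$, in any order. It continues, in any order, with the edges joining each $\omega_g$ to all targets of $g$. A regular sequence determines a selection. Put
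\[
Y=\sum_uw_u^2+\sum_{\{u,u'\}}w_uw_{u'},\qquad Z'_0=2KW+Y,
\]
where the second sum is over unordered pairs of distinct targets.

\begin{lem}\label{lemRegular}
$Z'(S)\ge Z'_0$, with equality if and only if $S$ is regular.
\end{lem}

\textbf{Proof}. Measure time with the lengths $c'$, and root the spanning tree of $S$ at $o_0$. The edges $e_u$ from the targets $u$ to their parents are distinct and have lengths $w_u$. List the targets as $u_1,u_2,\dots$ in non-decreasing order of connection time. Then $u_i$ is connected no earlier than $w_{u_1}+\dots+w_{u_i}$, so the targets contribute at least $Y$.

Every path from $o_0$ to $o_K$ passes through all $o_g$ and has length at least $2K$. If $o_K$ is connected after time $2K$, then $Z'(S)\ge(2K+1)W_1+Y=Z'_0+1$. Otherwise, the first $2K$ edges form a path $o_0,\omega_1,\dots,\omega_K,o_K$. Then $u_i$ is connected no earlier than $2K+w_{u_1}+\dots+w_{u_i}$, and so $Z'(S)\ge Z'_0$.

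Regular sequences attain equality. Conversely, suppose that equality holds. Then only the path and the edges $e_u$ have been built when the last target is connected. The parent of a target is an option, and the edge from this option to its own parent has been built by then. This edge is none of the $e_u$, so it lies on the path. Hence $S$ is regular. $\Box$

\begin{lem}\label{lemSquare}
Put $Z''_0=W\bigl(K\Psi-\sum_\theta\Phi_0(\theta)^2\bigr)$. The minimum of $Z''$ over the regular s-sequences with a given selection is
\[
Z''_0+W\sum_\theta\bigl(\Phi(\theta)-\Phi_0(\theta)\bigr)^2 .
\]
\end{lem}

\textbf{Proof}. All r-pairs wait for the initial path, which therefore contributes
\[
W\sum_g\bigl(\Psi-\psi(\omega_g)\bigr)=W\Bigl(K\Psi-\sum_uw_u^2q_u-2\sum_\theta\Phi_0(\theta)\Phi(\theta)\Bigr).
\]
The edge of target $u$ delays $u$ and all later targets by $2Ww_uq_u$. So two distinct targets $u,u'$ contribute $2Ww_uw_{u'}$ times the rank of the earlier one. Sorting by rank, which is Smith's rule \cite{Smith}, minimizes all these terms at once. The edges of the targets then contribute
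\[
2W\Bigl(\sum_uw_u^2q_u+\sum_{\{u,u'\}}w_uw_{u'}\min\{q_u,q_{u'}\}\Bigr)=W\Bigl(\sum_uw_u^2q_u+\sum_\theta\Phi(\theta)^2\Bigr).
\]
Adding the two contributions gives the statement. $\Box$

\medskip
\textbf{Proof of Theorem \ref{thmR}}. We have $Z''_0<L$. By Lemma \ref{lemRegular}, an s-sequence of value at most $LZ'_0+Z''_0$ must be regular. By Lemma \ref{lemSquare} and Observation \ref{obsTest}, such a sequence exists if and only if the clique exists. The construction takes time polynomial in $k+N$. Since $K,D,s\le r$, all lengths and weights are bounded by a fixed polynomial in $r$.

From $(s-1)!<N$ we get $s\log s=O(\log N)$. Hence $r\log r\le\gamma(k)\log N$ for a computable integer function $\gamma$. Suppose that Problem A can be solved in $2^{\eta(r)}n^{O(1)}$ time with $\eta(r)=o(r\log r)$. Compute an $r_0$ such that $\eta(r)\le(r\log r)/\gamma(k)$ for $r\ge r_0$. If $r\ge r_0$, then $2^{\eta(r)}\le N$, and the clique instance is solved in polynomial time. If $r<r_0$, then $N\le s!\le r_0!$, and exhaustive search takes time bounded by a computable function of $k$. Thus MULTICOLORED CLIQUE is in FPT. $\Box$

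\section{Conclusions}

On trees with a fixed number $l\ge3$ of leaves, the exponent $l+2$ of \cite{A} cannot be brought below $l$ unless CNF satisfiability has an exponential speed-up. For exact linear formulations, the barrier $l$ is unconditional. On general networks, the exponents $2r-2$ and $r-1$ are optimal for non-decreasing objectives given by an oracle. The two standard objectives behave differently. Maximum lateness, with binary data, is W[1]-hard in $r$. The weighted sum is in FPT, with an exponent $O(r\log r)$ that is optimal unless FPT $=$ W[1].

We have not determined whether the exponent $l$ can be attained on trees. By Remark \ref{remOut}, a stronger lower bound on spiders would have to use schedules that build several separate components.

\vspace{0.4in}

\textbf{APPENDIX}

\medskip
\textbf{Proof of Observation \ref{obsUnit}}. Put $Q=mW^2+1$. Replace each edge by a \emph{long part} of $Q$ unit edges, followed on the outer side by a \emph{short part} of $W$ unit edges. If $v$ was the outer endpoint of the edge, denote the outer endpoints of the edges of the short part by $v^1,\dots,v^W$. Put $o^k=o$ for all $k$. Replace each r-pair $\{u,v\}$ by the distinct pairs $\{u^k,v^k\}$, $k\in[1:w_{\{u,v\}}]$, each of weight 1. The path from $u^k$ to $v^k$ consists of the long parts of the edges between $u$ and $v$, together with some edges of short parts.

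Let $\tilde Z$ be the new optimal value. Building all short parts first, and then the long parts in an optimal original order, gives $\tilde Z\le QZ^*_w+mW^2$. Conversely, take any new s-sequence and order the original edges by the completion times of their long parts. The $q$-th long part is completed no earlier than $qQ$, so $\tilde Z\ge QZ^*_w$. Hence $Z^*_w=\lfloor\tilde Z/Q\rfloor$. $\Box$

\medskip
\textbf{Proof of Observation \ref{obsUpper}}. Compute all shortest-path distances in $O(n^3)$ time, and call the vertices of the r-pairs terminals. By \cite[Corollary 4.5]{A}, passing to the metric closure does not change the optimal value. Moreover, some optimal solution in the closure connects all r-pairs by a forest with at most $2r-2$ non-terminal vertices.

Enumerate all forests with ordered edges, on the terminals and $2r-2$ abstract nodes, that connect all r-pairs. There are $2^{O(r\log r)}$ of them. For an edge $e$ of such a forest, let $W_e$ be the total weight of the r-pairs not connected by the earlier edges. Map the abstract nodes to vertices of $G$, not necessarily distinct, so as to minimize the sum over $e$ of $W_e$ times the distance between the endpoints of $e$. Dynamic programming from the leaves of the forest does this in $O(rn^2)$ time.

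By the cited corollary, the smallest sum found is at most $Z^*_w$. Take a forest and a map attaining it. Build shortest paths for its edges in the given order, skipping any edge that is already built or would close a cycle, and extend the result to a spanning tree. This s-sequence has value at most that sum, so it is optimal. $\Box$

\end{document}
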